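# The Sample Complexity of the Utility-Privacy Trade-off with Total Variation Distance as a Privacy Measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** An optimal release mechanism under total variation leakage can be found by linear programming when the joint distribution of the private data $X$ and the available data $Y$ is known. We determine how many samples can replace this knowledge. Let the alphabet sizes $k=|\mathcal X|$ and $m=|\mathcal Y|$ exceed an absolute constant, and let the learned mechanism miss the leakage budget and the optimal utility by at most a sufficiently small $\delta$. In the worst case over sources and budgets, the necessary and sufficient number of samples is of order: i) $km/(\delta^2\ln(2+k/m))$ for the probability of error, up to absolute constants; ii) $km/\ln(2+k/\ln m)$ for mutual information, when $\delta$ is fixed; iii) $m+k/\ln(2+k/m)$ for the mean-square error, when $\delta$ is fixed and the values of $Y$ are equally spaced in $[0,1]$. For $k=m$ and fixed $\delta$, the three utilities therefore need $k^2$, $k^2/\ln k$ and $k$ samples, respectively.

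## I. Introduction

A user who shares data $Y$ to obtain a service may also reveal a correlated private variable $X$. A remedy is to share a randomized version $U$ of $Y$, tuned to the joint distribution of $(X,Y)$ [2]. Rassouli and Gündüz [1] measure the resulting leakage by

$$T(X;U)\triangleq\frac12\sum_u p_U(u)\|\mathbf p_{X|u}-\mathbf p_X\|=\frac12\|p_{X,U}-p_Xp_U\|,\tag{1}$$

where the norm is the $L^1$-norm. They show that the optimal trade-off is a linear program for three utilities: mutual information, mean-square error, and probability of error. The program takes the joint distribution as its input. They leave open the case in which only samples are available [1, Remark 7], and observe that a mechanism may need much less than the whole distribution [1, Remark 8].

Mechanisms designed from samples are analyzed in [3], [4] for several leakage measures, including total variation, and in [5] for pointwise maximal leakage. The guarantees in [3], [4] pass through the $L^1$ distance between the empirical and the true joint distributions. They thus call for at least of the order of $km/\delta^2$ samples at accuracy $\delta$. On the other hand, a single total variation distance can be estimated with logarithmically fewer samples than the distributions themselves [6], [7]. This suggests that $km/\ln(km)$ samples might suffice at fixed accuracy. We know of no earlier lower bound for the design problem that decides between these orders.

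We show that neither order is correct in general, and that the answer depends on the utility. First, we construct sources on which no learner can save more than a factor of order $\ln(2+k/m)$ under the probability of error, or $\ln(2+k/\ln m)$ under mutual information. Then, we give learners that match our lower bounds for all three utilities at every fixed small accuracy. For the probability of error, the bounds also match in $\delta$. The results concern the number of samples only; we make no claim on running time.

Several tools are borrowed. Indistinguishable pairs of priors, and unbiased estimation of a smoothed absolute value, are from [8], [9]. Our priors are built by a Fourier device familiar from deconvolution [10]. The factorization $|a-b|=|\sqrt a-\sqrt b|(\sqrt a+\sqrt b)$ in Appendix B is due to [7].

**Notations.** Logarithms are natural, and $[s]\triangleq\{1,\dots,s\}$. For vectors, matrices and signed measures, $\|\cdot\|$ is the sum of the absolute values of the entries. The all-one vector is $\mathbf 1$, and $\mathrm{Poi}(\lambda)$ is the Poisson law with mean $\lambda$. The symbols $O(\cdot)$, $\lesssim$ and $\asymp$ hide absolute constants, while $\asymp_\delta$ hides constants that depend only on $\delta$.

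## II. System model and preliminaries

Let $|\mathcal X|=k$ and $\mathcal Y=\{0,\frac1{m-1},\dots,1\}$. The values of $Y$ matter only for the mean-square error. A *source* is an arbitrary joint pmf, written as a $k\times m$ matrix $\mathbf P$, with marginals $\mathbf r$ on $\mathcal X$ and $\mathbf p$ on $\mathcal Y$. A *mechanism* is a channel $W(u|y)$ with finitely many outputs, so that $X-Y-U$ is a Markov chain. Its leakage is

$$T(W)=\frac12\sum_u\big\|(\mathbf P-\mathbf r\mathbf p^T)\,W(u|\cdot)\big\|.\tag{2}$$

We express the three utilities as the losses

$$L_E\triangleq\min_\phi\Pr\{Y\ne\phi(U)\},\qquad L_I\triangleq H(Y|U),\qquad L_M\triangleq\min_\phi\mathbb E[(Y-\phi(U))^2].$$

For each loss, let $L^*(\epsilon)\triangleq\min\{L(W):T(W)\le\epsilon\}$. These are the three trade-offs of [1], since $I(Y;U)=H(Y)-L_I$.

**Definition 1. (Sample complexity)** For a loss $L$, the sample complexity is the least $n$ with the following property. For every $\epsilon\ge0$, some randomized *learner* maps $n$ i.i.d. samples of $(X,Y)$ to a mechanism $\hat W$ that, for every source, satisfies

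$$T(\hat W)\le\epsilon+\delta,\qquad L(\hat W)\le L^*(\epsilon)+\delta\tag{3}$$

with probability at least $2/3$. It is denoted by $n_E$, $n_I$ or $n_M$, according to the loss.

We use two results of [1]: post-processing of $U$ does not increase $T$ [1, Theorem 3], and $L^*(\epsilon)$ is attained with at most $m+1$ outputs [1, Proposition 1]. From (1), we also have

$$|T(X;U)-T(X;U')|\le2\Pr\{U\ne U'\}.\tag{4}$$

Each loss is the minimum over decoders of an expected non-negative cost. For $L_I$, the decoder outputs a pmf $q$ and pays $-\ln q(Y)$. To *disclose* $Y$ on an event means to replace $U$, on that event, by a new symbol that names $Y$; the cost on that event becomes zero. Finally, $L_E\le L_I$, because $1-\max_yq(y)\le H(q)$ for every pmf $q$.

## III. The optimal sample complexity

Throughout the paper, $k,m\ge K_0$ and $0<\delta\le\delta_0$, where $K_0$ and $\delta_0$ are suitable absolute constants. Define

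$$\Phi(d)\triangleq\frac{k}{\ln(2+k/d)}.$$

**Theorem 1.** For $k,m\ge K_0$ and $\delta\le\delta_0$,

$$n_E\asymp\frac{m\,\Phi(m)}{\delta^2}=\frac{km}{\delta^2\ln(2+k/m)}.$$

**Theorem 2.** For $k,m\ge K_0$ and $\delta\le\delta_0$,

$$\frac{m\,\Phi(\ln m)}{\delta^2}\lesssim n_I\lesssim\frac{m\,\Phi(m)}{\delta^2}.$$

Up to absolute constants, the lower bound is tight if $\ln(2+k/\ln m)\ge\delta^{-3}$, and the upper bound is tight if $\delta\ln m\le\delta_0$. In all cases,

$$n_I\asymp_\delta\frac{km}{\ln(2+k/\ln m)}.$$

**Theorem 3.** For $k,m\ge K_0$ and $\delta\le\delta_0$, let $J\triangleq\min\{m,\delta^{-1/2}\}$ and $m'\triangleq m\ln(1/\delta)$. Then

$$\frac{J\,\Phi(m)+m}{\delta^2}\lesssim n_M\lesssim\frac{J\,\Phi(m')+m'}{\delta^2}.$$

In particular, $n_M\asymp_\delta m+k/\ln(2+k/m)$.

The lower bounds are proved in Section IV, and the upper bounds in Section V.

**Remark 1.** At fixed $\delta$, designing a mechanism is as costly as learning the whole source exactly when $m\gtrsim k$ for the probability of error, and exactly when $\ln m\gtrsim k$ for mutual information.

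**Remark 2.** By (1), the leakage of one given mechanism with $O(m)$ outputs is a distance between two pmfs on $O(km)$ points. It can be estimated from $O(km/(\delta^2\ln(km)))$ samples; see [6], [7] or Lemma 3 below. Hence, for $m\ge k$ and the probability of error, finding a good mechanism is harder than checking one by a factor of order at least $\ln m$.

## IV. Lower bounds

The hard sources have *main* symbols, which carry almost all the probability, and rare *helper* symbols. A good mechanism releases each helper as a main symbol whose leakage it partly cancels. Since leakage is an $L^1$-norm, the useful correction on a block of private symbols is governed by a median. We hide the sign of this median in every block.

### A. Two priors

Let $f(g)\triangleq c_0\big(\frac{\sin(g/6)}{g/6}\big)^6$, normalized to be a density on $\mathbb R$. Let $\mu_\pm$ have the densities $f(g)(1\pm\sin2g)$, with expectations $\mathbb E_\pm$. These laws are mirror images of each other and have finite fourth moments. Put $\alpha\triangleq\mathbb E_\pm|G|$.

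**Lemma 1.** i) There are constants $\kappa,\gamma\in(0,1]$ such that $\mathbb E_\pm|G\mp\kappa|=\alpha-\gamma$.

ii) For $\lambda,\rho>0$, let $\nu_\pm$ be the mixture of $\mathrm{Poi}(\lambda(1+\rho G)^2)$ over $G\sim\mu_\pm$. Then $\|\nu_+-\nu_-\|\lesssim\exp(-1/(8\lambda\rho^2))$.

The proof is given in Appendix A.

### B. The construction

**Proposition 1.** There is an absolute constant $\eta>0$ with the following property. Let $M,s,\ell$ be positive integers such that

$$2s\ell\le k,\qquad M+s2^\ell\le m,\qquad 2^\ell\le\eta^2M,$$

and let $n_0\triangleq M\Phi(s\ell)/\delta^2$. Then $n_E\gtrsim n_0$. Moreover, $n_I\gtrsim n_0$ if $\delta\ln s\le\eta^2$, and $n_M\gtrsim n_0$ if $\delta M^2\le\eta^2$.

*Proof.* The constants in $O(\cdot)$ below do not depend on $\eta$, which is taken sufficiently small. Let $\rho\triangleq4\delta/\gamma$. We choose $K_0$ and $\delta_0$ so that $k\ge2\eta^{-2}$ and $\rho\ln(e/\rho)\le\eta^2$. Let $t\triangleq\lfloor k/(2s\ell)\rfloor$. By giving zero probability to at most half of $\mathcal X$, we may assume that $k=2s\ell t$.

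*Step 1: The source.* Write the private symbols as

$$x=(a,i,\sigma,j)\in[s]\times[\ell]\times\{\pm1\}\times[t].$$

The $2t$ symbols that share $(a,i)$ form a *block*. Choose $M$ main symbols in $\mathcal Y$ at mutual distance at least $1/(2M)$.

For each main $y$, draw independent uniform signs $b_{y,a,i}$, and put $\beta_{xy}\triangleq\sigma b_{y,a,i}$. Given the signs, draw $G_{xy}\sim\mu_{\beta_{xy}}$ independently, and set

$$Q(x,y)\triangleq\frac{(1+\rho G_{xy})^2}{kM}.$$

Another $s2^\ell$ symbols of $\mathcal Y$ are the helpers, indexed by $h=(a,\mathbf c)\in[s]\times\{\pm1\}^\ell$. The column $Q(\cdot,h)$ has mass $2\rho\kappa/(s2^\ell)$, spread uniformly over $\{(a,i,-c_i,j):i\in[\ell],j\in[t]\}$. The helper columns are deterministic, and their sum is a constant vector. All other columns are zero. The source is $\mathbf P\triangleq\mathbf Q/Z$, where $Z\triangleq\|\mathbf Q\|$.

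We say that a main symbol $y$ *requests* the $s$ helpers $(a,(b_{y,a,i})_{i\in[\ell]})$, $a\in[s]$. Let $M_h$ be the number of main symbols that request $h$.

Let $\langle\cdot\rangle$ denote the average over all $x$ and all main $y$, and let $\langle\cdot\rangle_x$ and $\langle\cdot\rangle_y$ denote the partial averages. Each of the quantities

$$\big|\langle|G|\rangle-\alpha\big|,\quad\big|\langle|G-\kappa\beta|\rangle-\alpha+\gamma\big|,\quad\big\langle|\langle G\rangle_y|\big\rangle_x,\quad\big\langle|\langle G\rangle_x|\big\rangle_y,\quad\frac1s\sum_h\Big|\frac{M_h}M-2^{-\ell}\Big|\tag{5}$$

has expectation $O(\eta)$. For the first three, independence across $y$ gives $O(M^{-1/2})$. For the fourth, the entries of a column are independent given the signs and their means cancel, which gives $O(k^{-1/2})$. For the fifth, $M_h$ is binomial, which gives $\sqrt{2^\ell/M}$.

By Markov's inequality, with probability at least $0.9$, all the quantities in (5) are $O(\eta)$ and $\langle G^2\rangle=O(1)$. Call such a source *regular*. For a regular source, $Z=1+O(\rho)$, and $\mathbf p$ is within $O(\rho)$ of the uniform pmf on the main symbols. Steps 2 to 4 concern regular sources.

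*Step 2: Linearizing the leakage.* Let $\mathbf q_y$ be the columns of $\mathbf Q$, and let $\bar{\mathbf q}_y\triangleq\mathbf q_y-\|\mathbf q_y\|\mathbf 1/k$. Put $\mathbf d_y\triangleq\frac{2\rho}{kM}G_{\cdot y}$ for main $y$, and $\mathbf d_y\triangleq\bar{\mathbf q}_y$ otherwise. Define

$$T^\circ(W)\triangleq\frac12\sum_u\Big\|\sum_yW(u|y)\,\mathbf d_y\Big\|.$$

We have

$$\sum_y\|\bar{\mathbf q}_y-\mathbf d_y\|\le2\rho\big\langle|\langle G\rangle_x|\big\rangle_y+2\rho^2\langle G^2\rangle=O(\rho\eta).$$

The helper vectors $\mathbf d_h$ sum to zero. The third quantity in (5) therefore gives $Z\|\mathbf r-\mathbf 1/k\|=\|\sum_y\bar{\mathbf q}_y\|=O(\rho\eta)$. By (2), these two bounds imply $|ZT(W)-T^\circ(W)|=O(\rho\eta)$. Since $T^\circ(W)=O(\rho)$ and $Z=1+O(\rho)$, we obtain

$$|T(W)-T^\circ(W)|=O(\rho\eta)\quad\text{for every }W.\tag{6}$$

*Step 3: A mechanism that knows the signs.* Let $W^*$ release each main symbol unchanged. It releases a helper as a uniformly chosen main symbol that requests it, or as itself if there is none.

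Suppose that every request were served with $\mathbf Q$-mass exactly $2\rho\kappa/(sM)$. The helpers would then add $2\rho\kappa(1-\beta_{xy})/(kM)$ to the entry $(x,y)$, and the vector of output $y$ in $T^\circ$ would be $\frac{2\rho}{kM}(G-\kappa\beta)_{\cdot y}$. By the last quantity in (5), the actual allocation differs from this one by a total mass of $O(\rho\eta)$. Hence,

$$T(W^*)\le\rho(\alpha-\gamma)+O(\rho\eta)\le\epsilon,\qquad\text{where }\epsilon\triangleq\rho\Big(\alpha-\frac{3\gamma}4\Big).$$

A helper occurs with probability $O(\rho)$, and each output is reached by at most $s$ helpers. Therefore,

$$L_E^*(\epsilon)=O(\rho),\qquad L_M^*(\epsilon)=O(\rho),\qquad L_I^*(\epsilon)=O\big(\rho\ln(s/\rho)\big).\tag{7}$$

*Step 4: Every good mechanism predicts the signs of $G$.* Let $\hat W$ satisfy (3) for this $\epsilon$. In each of the three cases of the proposition, $L_E(\hat W)=O(\eta^2)$. For the first two losses, this follows from (7) and $L_E\le L_I$. For the third, rounding $\mathbb E[Y|U]$ to the nearest main symbol errs with probability at most $O(\rho)+16M^2L_M(\hat W)$.

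Let $V$ be $\hat W$ followed by the decoder that maps $u$ to a main symbol maximizing $\hat W(u|y)$. This decoder depends only on $\hat W$, and it is optimal under the uniform pmf on the main symbols. Thus, $e_y\triangleq1-V(y|y)$ satisfies $\langle e\rangle_y=O(\eta^2)$. For main $y$, define

$$\hat G_{\cdot y}\triangleq-\frac{kM}{2\rho}\sum_hV(y|h)\,\mathbf d_h,$$

which is a function of $\hat W$ alone. We can write

$$\rho\Big(\alpha-\frac\gamma2\Big)\ \ge\ T^\circ(V)-O(\rho\eta)\tag{8}$$

$$\ge\ \rho\langle|G-\hat G|\rangle-\sum_{y\text{ main}}e_y\|\mathbf d_y\|-O(\rho\eta)\tag{9}$$

$$\ge\ \rho\langle|G-\hat G|\rangle-O(\rho\eta),\tag{10}$$

where (8) follows from (3), post-processing and (6); (9) from the triangle inequality, on replacing $V$ by the identity on the main symbols; and (10) from $\sum_ye_y\|\mathbf d_y\|\le2\rho\sqrt{\langle e\rangle_y\langle G^2\rangle}$.

Let $\tilde G$ be $\hat G$ clipped to $[-R,R]$, where $R$ is a large absolute constant. Entrywise,

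$$|G|-\tilde G\operatorname{sgn}G\le|G-\tilde G|\le|G-\hat G|+G^2/R.$$

Averaging, and using (10) and $\langle|G|\rangle=\alpha+O(\eta)$, we obtain

$$\langle\tilde G\operatorname{sgn}G\rangle\ge\gamma/4.\tag{11}$$

*Step 5: Few samples do not predict these signs.* Suppose that a learner succeeds with $n\ge1$ samples. Let $\mathbf N$ consist of counts $N_{xy}\sim\mathrm{Poi}(40nQ(x,y))$, independent given $\mathbf Q$. For a regular source, their total is at least $n$ with probability at least $0.9$. In that case, we run the learner on $n$ of the counted points, taken in random order; these are i.i.d. from $\mathbf P$. Otherwise, we put $\tilde G=0$. Then (11) holds with probability at least $0.9^2\cdot\frac23>\frac12$.

Let $\lambda\triangleq40n/(kM)$, and fix $x$ and a main $y$. Only the $2t$ counts in the same block and column carry information on $G_{xy}$. Define the signed measures

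$$\xi_\pm(j)\triangleq\mathbb E\big[\operatorname{sgn}(G_{xy})\,1\{N_{xy}=j\}\,\big|\,\beta_{xy}=\pm1\big],$$

and let $\pi_\pm$ be the law of the other $2t-1$ counts given $\beta_{xy}=\pm1$. Then

$$\mathbb E\big|\mathbb E[\operatorname{sgn}G_{xy}|\mathbf N]\big|=\tfrac12\|\xi_+\otimes\pi_++\xi_-\otimes\pi_-\|\le\tfrac12\|\xi_++\xi_-\|+t\|\nu_+-\nu_-\|.\tag{12}$$

Since $f$ is even,

$$\tfrac12(\xi_++\xi_-)=\int f(g)\operatorname{sgn}(g)\big[\mathrm{Poi}(\lambda(1+\rho g)^2)-\mathrm{Poi}(\lambda)\big]dg.$$

By the Hellinger bound $\|\mathrm{Poi}(a)-\mathrm{Poi}(b)\|\le2|\sqrt a-\sqrt b|$, this has norm at most $2\alpha\rho\sqrt\lambda$. Together with Lemma 1, this shows that (12) is at most $\eta$ whenever $\lambda\rho^2\le c/\ln(2+t)$, where $c>0$ depends only on $\eta$.

Assume that this inequality holds. Given $\mathbf N$ and the auxiliary randomness, $\tilde G$ is fixed and the columns of $G$ are independent. Bounding the conditional mean and standard deviation gives

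$$\mathbb E\big|\langle\tilde G\operatorname{sgn}G\rangle\big|\le R\eta+R/\sqrt M=O(\eta).$$

For small $\eta$, this is incompatible with (11) holding with probability above $1/2$. Hence, $\lambda\rho^2>c/\ln(2+t)$, which gives $n\gtrsim n_0$. ∎

### C. The lower bounds in Theorems 1 to 3

We apply Proposition 1 with the following parameters, which are admissible for suitable $K_0$ and $\delta_0$.

| Loss | $M$ | $s$ | $\ell$ | Order of $n_0$ |
|---|---|---|---|---|
| $L_E$ | $\lfloor m/2\rfloor$ | $\lfloor\min\{k,m\}/4\rfloor$ | $1$ | $m\Phi(m)/\delta^2$ |
| $L_I$ | $\lfloor m/2\rfloor$ | $1$ | $\lfloor\min\{k,\ln m\}/2\rfloor$ | $m\Phi(\ln m)/\delta^2$ |
| $L_M$ | $\lfloor\min\{m/2,\eta\delta^{-1/2}\}\rfloor$ | $\lfloor\min\{k,m\}/4\rfloor$ | $1$ | $J\Phi(m)/\delta^2$ |

If $\delta\ln m\le\delta_0\le\eta^2$, the first row also applies to $L_I$.

It remains to prove $n_M\gtrsim m/\delta^2$. Let $X\in\{\pm1\}$ and $\tau\triangleq1/100$. Take $h\triangleq2\lfloor(m-2)/2\rfloor$ interior points of $\mathcal Y$, with a uniformly random sign vector $\mathbf b$ subject to $\sum_yb_y=0$. Let $P(x,y)\triangleq(p_y+xd_y)/2$, where

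$$p_0=p_1=\frac{1-\tau}2,\quad d_0=-d_1=4\delta,\qquad p_y=\frac\tau h,\quad d_y=\frac{8\delta b_y}h\ \text{ at the chosen interior points}.$$

Then $X$ is uniform. A binary mechanism with $v_y\triangleq\Pr\{U=1|Y=y\}$ has leakage

$$\Big|\sum_yv_yd_y\Big|=4\delta\,\Big|v_0-v_1+\frac1h\sum_{y\text{ interior}}(2v_y-1)b_y\Big|.\tag{13}$$

The choice $v_0=0$, $v_1=1$, $v_y=(1+b_y)/2$ shows that $L_M^*(0)\le\tau$.

Let $\hat W$ satisfy (3) with $\epsilon=0$, so that $L_M(\hat W)\le2\tau$. Rounding $\mathbb E[Y|U]$ to $\{0,1\}$ gives $v_0+1-v_1\le16\tau/(1-\tau)<1/4$. The maximum likelihood test between $Y=0$ and $Y=1$ does at least as well, and depends only on $\hat W$. For this test, (13) is at most $\delta$, so that $\frac1h\sum_y(2v_y-1)b_y\ge\frac12$.

For a fixed $\mathbf v$, Hoeffding's inequality bounds the probability of this event by $(h+1)e^{-h/8}$, where the factor $h+1$ accounts for the constraint on $\mathbf b$. Also, the Kullback–Leibler divergence of $\mathbf P$ from the source with $d_y=0$ at the interior points is at most $\sum_{y\text{ interior}}d_y^2/p_y=64\delta^2/\tau$. Fano's inequality now gives

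$$\frac{64n\delta^2}\tau\ge\frac23\Big(\frac h8-\ln(h+1)\Big)-\ln2,$$

and hence $n\gtrsim m/\delta^2$. ∎

## V. Upper bounds

It suffices to achieve (3) with $O(\delta)$ in place of $\delta$, and then rescale $\delta$.

### A. Reduction to estimating the leakage

From $O(m/\delta^2)$ samples, we obtain a strictly positive pmf $\hat{\mathbf p}$ such that $\|\hat{\mathbf p}-\mathbf p\|\le\delta$ with probability at least $0.95$. This cost is within all the claimed bounds, and we condition on this event. Let $\hat L$ be the loss computed under $\hat{\mathbf p}$. The next lemma avoids the factor $\ln m$ that a continuity bound for entropy would introduce.

**Lemma 2.** For each of the three losses and every mechanism $W$:

i) some $W'$, with at most $m$ additional outputs, has $\hat L(W')\le L(W)$ and $T(W')\le T(W)+2\delta$;

ii) some $W^\sharp$, computable from $W$ and $\hat{\mathbf p}$, has $L(W^\sharp)\le\hat L(W)$ and $T(W^\sharp)\le T(W)+4\delta$.

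*Proof.* For i), disclose $y$ with probability $(1-p_y/\hat p_y)^+$, and keep the decoder that is optimal under $\mathbf p$. The undisclosed $\hat{\mathbf p}$-mass of $y$ is at most $p_y$, which gives the bound on the loss. Disclosure has probability at most $\delta$ under $\mathbf p$, and (4) applies.

For ii), let $c_y$ be the expected cost given $Y=y$ of the decoder that is optimal under $\hat{\mathbf p}$. Disclose the symbols in decreasing order of $c_y$ until the disclosed $\hat{\mathbf p}$-mass is exactly $\delta$, randomizing at the last symbol. Let $z_y$ be the disclosure probabilities, and let $c^*$ be the cost of that last symbol. Then $0\le(1-z_y)c_y\le c^*$ and $\sum_y\hat p_yz_yc_y\ge\delta c^*$. Hence,

$$L(W^\sharp)\le\sum_yp_y(1-z_y)c_y\le\sum_y\hat p_y(1-z_y)c_y+\delta c^*\le\hat L(W).$$

Disclosure has probability at most $2\delta$ under $\mathbf p$, and (4) applies. ∎

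Call a class of mechanisms *sufficient* if every mechanism with at most $2m+1$ outputs can be replaced by a member of the class, while increasing $T$ and $\hat L$ by $O(\delta)$. Suppose that $T$ is estimated within $O(\delta)$ simultaneously over a sufficient class. The learner minimizes $\hat L$, to within $\delta$, over the members with estimated leakage at most $\epsilon+O(\delta)$. It then applies Lemma 2-ii).

By Lemma 2-i), applied to an optimal mechanism, one of these members has $\hat L\le L^*(\epsilon)+O(\delta)$. The learner therefore succeeds. The required estimates come from the following proposition, which is proved in Appendix C.

**Proposition 2.** Given $\hat{\mathbf p}$, with probability at least $0.95$, the leakage can be estimated within $O(\delta)$ simultaneously for:

a) all mechanisms with at most $J_0$ outputs, from $O((kJ_0+m\ln J_0)/\delta^2)$ samples;

b) the same class, from $O(\min\{m,J_0\}\Phi(m')/\delta^2)$ samples, if $m'\le k$;

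c) all mechanisms in which each output is reached by at most $s$ inputs, from $O(m\Phi(d)/\delta^2)$ samples, if $d\triangleq s\ln(m/\delta)\le k$;

d) all mechanisms, from $O(m\Phi(m)/\delta^2)$ samples.

### B. The upper bounds in Theorems 1 to 3

Part d) proves the upper bound in Theorem 1 and the general upper bound in Theorem 2.

For Theorem 3, compute $\mathbb E[Y|U]$ under $\hat{\mathbf p}$ and quantize it uniformly to $J_0\triangleq\lceil\delta^{-1/2}\rceil$ levels. By the orthogonality principle, this adds at most $\delta$ to $\hat L_M$. Thus, the mechanisms with $J_0$ outputs are sufficient. If $m'\le k$, we use b). Otherwise $\Phi(m')\asymp k$, and we use a) if $J_0\le m$, and d) if $J_0>m$.

For Theorem 2, let $\Lambda\triangleq\ln(2+k/\ln m)$. We show that $O(km/(\delta^2\Lambda))$ samples suffice if $\Lambda\ge\delta^{-5/2}$. This is weaker than the hypothesis of the theorem, and leaves room for rescaling $\delta$. If $m\le\sqrt k$, then $\ln(2+k/m)\gtrsim\Lambda$ and d) applies. We may therefore assume $m>\sqrt k$.

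Put $g\triangleq\lceil\Lambda\rceil$, $s\triangleq g^{1/\delta^2}$ and $J_0\triangleq\lceil(2m+1)/g\rceil$. Consider a mechanism with at most $2m+1$ outputs, and let $H$ be its loss $\hat L_I$.

*Case 1: $H\le(\ln g)/\delta$.* Let $q(y|u)$ be the posterior under $\hat{\mathbf p}$, and disclose $Y$ when $q(Y|U)<1/s$. By Markov's inequality, this event has probability at most $H/\ln s\le\delta$ under $\hat{\mathbf p}$, and hence at most $2\delta$ under $\mathbf p$. The loss does not increase, and each output is now reached by at most $s$ inputs.

*Case 2: $H>(\ln g)/\delta$.* Merge the outputs into at most $J_0$ groups of size at most $g$. This adds at most $\ln g\le\delta H$ to the loss. Then disclose $Y$ with probability $\delta$, independently of everything else. The loss becomes at most $(1-\delta)(1+\delta)H\le H$.

In both cases, $T$ grows by $O(\delta)$. The union of the two resulting classes is therefore sufficient.

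For the first class, $\ln s\le\Lambda^{4/5}\ln(\Lambda+1)$. For small $\delta_0$, this gives $s\ln(m/\delta)\le\sqrt{k\ln m}\le k$, so that c) uses $O(km/(\delta^2\Lambda))$ samples. For the second class, by (4), it is enough to estimate the leakage before disclosure. Since $J_0\lesssim m/\Lambda$ and $\ln m\lesssim k/\Lambda$, part a) uses the same order of samples.

Finally, if $\Lambda<\delta^{-3}$, the two bounds of Theorem 2 differ by a factor $O(\delta^{-3})$. This proves its last assertion. ∎

## VI. Conclusions

For alphabets above an absolute size and every fixed small accuracy, we have found the order of the number of samples needed to attain each of the three trade-offs of [1]. Relative to learning the source: i) the probability of error allows a saving of order exactly $\ln(2+k/m)$; ii) mutual information allows a saving of order exactly $\ln(2+k/\ln m)$; and iii) the mean-square error needs $m+k/\ln(2+k/m)$ samples. The dependence on $\delta$ is settled for the probability of error. For mutual information, it remains open between the two regimes of Theorem 2. For the mean-square error, a factor of at most $O(\ln(1/\delta))$ remains.

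## Appendix A: Proof of Lemma 1

We have $f(g)=c_0\mathbb E\cos(\omega g)$, where $\omega\in[-1,1]$ is the sum of six independent uniform variables on $[-\frac16,\frac16]$. Inserting a factor $e^{-hg}$ and letting $h\downarrow0$, we get

$$\mathbb E_+\operatorname{sgn}G=2\int_0^\infty f(g)\sin2g\,dg=4c_0\,\mathbb E\frac1{4-\omega^2}>0.$$

Hence, $\kappa\mapsto\mathbb E_+|G-\kappa|$ has a negative derivative at zero. Part i) follows by symmetry.

For ii), let $\theta\triangleq\lambda\rho^2$, and let $s_j$ be the sign of $\nu_+(j)-\nu_-(j)$. The entire function $\Psi(z)\triangleq e^{-z^2}\sum_{j\ge0}s_jz^{2j}/j!$ satisfies

$$|\Psi(z)|\le e^{|z|^2-\operatorname{Re}z^2}=e^{2(\operatorname{Im}z)^2},$$

and

$$\|\nu_+-\nu_-\|=2\operatorname{Im}\int_{\mathbb R}f(g)\,e^{2ig}\,\Psi(\sqrt\lambda+\sqrt\theta\,g)\,dg.$$

The function $f$ is entire, with $|f(g+ih)|\le c_0e^h\min\{1,(6/|g|)^6\}$ for $h\ge0$. We may thus shift the contour to $\mathbb R+ih$, where the integral is $O(e^{-h+2\theta h^2})$. Taking $h=1/(4\theta)$ completes the proof. ∎

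## Appendix B: Estimating an $L^1$ distance with high confidence

**Lemma 3.** Let $\mathbf a,\mathbf b\in\mathbb R_+^k$, $D\ge1$, and $N\ge C(k+D)/(\delta^2\ln(2+k/D))$, where $C$ is a large absolute constant. From independent counts $A_x\sim\mathrm{Poi}(Na_x)$ and $B_x\sim\mathrm{Poi}(Nb_x)$, one can estimate $\|\mathbf a-\mathbf b\|$ within $\delta(1+\|\mathbf a\|+\|\mathbf b\|)$ with probability at least $1-e^{-D}$.

*Proof.* Given $A_x$, draw a chi-square variable with $1+2A_x$ degrees of freedom. By the classical Poisson representation of the noncentral chi-square law, its square root is distributed as $|\xi_x|$, where $\xi_x\sim\mathcal N(\sqrt{2Na_x},1)$. In the same way, we obtain $|\zeta_x|$, where $\zeta_x\sim\mathcal N(\sqrt{2Nb_x},1)$.

The variables $U_x\triangleq(\xi_x-\zeta_x)/\sqrt2$ and $V_x\triangleq(\xi_x+\zeta_x)/\sqrt2$ are independent Gaussians of unit variance. With $\mu\triangleq\|\mathbf a\|+\|\mathbf b\|$, their means satisfy

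$$|u_xv_x|=N|a_x-b_x|,\qquad\sum_x(u_x^2+v_x^2)=2N\mu.$$

Let $R\triangleq2+k/D$ and $\tau\triangleq\frac12\sqrt{\ln R}$. Define

$$\psi(z)\triangleq\frac2\pi\int_0^\tau\frac{1-e^{t^2/2}\cos tz}{t^2}dt,\qquad\varphi(z)\triangleq\frac2\pi\int_0^\tau\frac{1-\cos tz}{t^2}dt.$$

The estimate is $\frac1N\sum_x\psi(U_x)\psi(V_x)$. Since $\psi$ is even, it depends only on the observed values $|\xi_x|$ and $|\zeta_x|$.

We have $\mathbb E\psi(U_x)=\varphi(u_x)$, with $0\le\varphi(z)\le|z|$ and $|z|-\varphi(z)\le4/(\pi\tau)$. The bias of the sum is therefore at most

$$\frac4{\pi\tau}\sum_x(|u_x|+|v_x|)\lesssim\frac{\sqrt{kN\mu}}\tau.$$

Since the sine integral is bounded,

$$|\psi'|\lesssim1+\int_0^\tau\frac{e^{t^2/2}-1}t\,dt\lesssim K\triangleq R^{1/8}.$$

By Gaussian concentration [11], the variables $e_x\triangleq\psi(U_x)-\varphi(u_x)$ and $e'_x\triangleq\psi(V_x)-\varphi(v_x)$ are sub-Gaussian with parameter $O(K)$. They are also centered and independent. The sum deviates from its mean by

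$$\sum_x\big(\varphi(v_x)e_x+\varphi(u_x)e'_x\big)+\sum_xe_xe'_x.$$

Apply the sub-Gaussian tail bound to the first sum, and Bernstein's inequality for sub-exponential variables to the second. With probability at least $1-e^{-D}$, the error of the estimate is at most a constant times

$$\sqrt{\frac{k\mu}{N\ln R}}+K\sqrt{\frac{D\mu}N}+\frac{K^2(\sqrt{kD}+D)}N.$$

Since $k\le DR$ and $N\ge CDR/(2\delta^2\ln R)$, this is $O(\delta\sqrt{\mu/C}+\delta^2/C)$. Taking $C$ large proves the lemma. ∎

## Appendix C: Proof of Proposition 2

*Part a).* Let $\hat{\mathbf P}$ be the empirical pmf of $n$ samples. By (1), replacing $\mathbf P$ by $\hat{\mathbf P}$ changes $T(W)$ by at most

$$\frac32\sum_u\big\|(\hat{\mathbf P}-\mathbf P)W(u|\cdot)\big\|.\tag{14}$$

This is convex in $W$, so it is maximized by a deterministic mechanism. The largest value of the sum is thus a maximum of $J_0^m2^{kJ_0}$ centered empirical averages of $\pm1$-valued functions. Hoeffding's inequality and a union bound prove a).

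Also, (14) is at most $\frac32\|\hat{\mathbf P}-\mathbf P\|$, and $\mathbb E\|\hat{\mathbf P}-\mathbf P\|\le\sqrt{km/n}$. This proves d) when $k<m$.

*Finite families.* Let $\mathbf A\triangleq\mathbf P-\mathbf r\hat{\mathbf p}^T$ and $F(\mathbf w)\triangleq\|\mathbf A\mathbf w\|$. By (2), $\sum_uF(W(u|\cdot))$ is within $\delta$ of $2T(W)$.

Let $\mathcal F\subset[0,B]^m$ be a finite set with $\ln|\mathcal F|=O(d)$, where $1\le d=O(k)$. Draw two independent batches of $\mathrm{Poi}(BN)$ samples. For $\mathbf w\in\mathcal F$, keep each sample $(x,y)$ of the first batch with probability $w_y/B$, and each sample of the second with probability $\hat{\mathbf p}^T\mathbf w/B$. The resulting counts of $X$ are independent Poisson variables, with mean vectors $N\mathbf P\mathbf w$ and $N(\hat{\mathbf p}^T\mathbf w)\mathbf r$.

By Lemma 3 and a union bound, $O(B\Phi(d)/\delta^2)$ samples give, with probability at least $0.98$,

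$$|\hat F(\mathbf w)-F(\mathbf w)|\le\delta\big(1+(\mathbf p+\hat{\mathbf p})^T\mathbf w\big)\quad\text{for all }\mathbf w\in\mathcal F.\tag{15}$$

The event that the Poisson batches exceed the sample budget is included in the failure probability.

*Parts b) and c).* Write $W(u|\cdot)=\lambda_u\mathbf w_u$, omitting unused outputs. In c), take $\lambda_u\triangleq\frac1m\sum_yW(u|y)$ and $B\triangleq m$. In b), add $1/J_0$ to this $\lambda_u$, and take $B\triangleq\min\{m,J_0\}$. In both cases,

$$\sum_u\lambda_u\le2,\qquad\sum_u\lambda_u\mathbf w_u=\mathbf 1,\qquad\|\mathbf w_u\|\le m,\qquad\mathbf w_u\in[0,B]^m.\tag{16}$$

Round the entries of $\mathbf w_u$ down to multiples of $\delta$. This changes $F$ by at most $\delta\|\mathbf A\|\le2\delta$. The number of possible rounded vectors is at most $\binom{m+\lfloor m/\delta\rfloor}m=e^{O(m')}$ in b), and at most $(m(1+m/\delta))^s=e^{O(d)}$ in c). Applying (15) to these vectors and summing with the weights $\lambda_u$, we obtain a total error of at most $8\delta$.

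*Part d) for $k\ge m$.* The same rounding would give $\Phi(m')$ in place of $\Phi(m)$. To avoid this loss, we build a smaller family from a pilot sample.

Let $\Lambda\triangleq\ln(2+k/m)>1$ and $n_1\triangleq km/(\delta^2\Lambda)$. Draw independent counts $N_{xy}\sim\mathrm{Poi}(n_1P(x,y))$, and put

$$\tilde P(x,y)\triangleq\frac{N_{xy}}{n_1},\qquad R_{xy}\triangleq\frac{\sqrt{\Lambda(N_{xy}+1)}}{n_1}.$$

For $N\sim\mathrm{Poi}(\mu)$ with $\mu>0$, we have

$$\mathbb E\frac{(N-\mu)^2}{N+1}=(\mu+1)\Big(\frac{1-e^{-\mu}}\mu-e^{-\mu}\Big)\le2.$$

By the Cauchy–Schwarz inequality, $\mathbb E[(N-\mu)^2/\sqrt{N+1}]\le\sqrt{2\mu}$. Using $(|e|-R)^+\le e^2/R$, we get

$$\mathbb E\sum_{x,y}\big(|P(x,y)-\tilde P(x,y)|-R_{xy}\big)^+\le\sqrt{\frac{2km}{n_1\Lambda}}=\sqrt2\,\delta.$$

Moreover,

$$\mathbb E\|\mathbf R\|\le\frac{\sqrt\Lambda\,(\sqrt{kmn_1}+km)}{n_1}\le2\delta\Lambda^2.$$

Split $\mathbf P-\tilde{\mathbf P}$ into its entrywise clipping to $[-R_{xy},R_{xy}]$ and a remainder. Apply the linear map $\mathbf K\mapsto\mathbf K-\mathbf K\mathbf 1\hat{\mathbf p}^T$, which sends $\mathbf P$ to $\mathbf A$. This gives $\mathbf A=\tilde{\mathbf A}+\mathbf E+\mathbf E'$, where $\tilde{\mathbf A}$ is the image of $\tilde{\mathbf P}$. The matrices $\tilde{\mathbf A}$ and $\mathbf S\triangleq\mathbf R+\mathbf R\mathbf 1\hat{\mathbf p}^T$ are known to the learner. With probability at least $0.98$,

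$$|E_{xy}|\le S_{xy}\ \text{ for all }x,y,\qquad\|\mathbf S\|=O(\delta\Lambda^2),\qquad\|\mathbf E'\|=O(\delta).\tag{17}$$

Let $h\triangleq\Lambda^{-2}$. For $\mathbf w\ge0$ with $\|\mathbf w\|=m$, let $z_x(\mathbf w)$ be the ratio $(\tilde{\mathbf A}\mathbf w)_x/(\mathbf S\mathbf w)_x$ clipped to $[-1,1]$. Put two such vectors in the same *cell* if they agree in all the integers $\lfloor w_y/h\rfloor$ and $\lfloor z_x(\mathbf w)/h\rfloor$.

The first list of integers takes at most $(2e/h)^m$ values. The second is determined by at most $3k/h$ homogeneous linear inequalities in $\mathbf w$, of the form $(\tilde{\mathbf A}\mathbf w)_x\ge jh(\mathbf S\mathbf w)_x$. By Sauer's lemma [11], it takes at most $(3ek/(hm))^m$ values. There are thus $e^{O(m\Lambda)}$ cells.

Let $\mathcal F$ contain one representative of each cell. Since $m\Lambda=O(k)$ and $\Phi(m\Lambda)\lesssim\Phi(m)$, we obtain (15) from $O(m\Phi(m)/\delta^2)$ fresh samples. If $\mathbf w'$ represents the cell of $\mathbf w$, we estimate $F(\mathbf w)$ by

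$$\hat F(\mathbf w')+\|\tilde{\mathbf A}\mathbf w\|-\|\tilde{\mathbf A}\mathbf w'\|.\tag{18}$$

To bound the error, let $\Delta(\mathbf w)\triangleq\|(\tilde{\mathbf A}+\mathbf E)\mathbf w\|-\|\tilde{\mathbf A}\mathbf w\|$. If $|e|\le\sigma$, the quantity $|a+e|-|a|$ does not change when $a$ is clipped to $[-\sigma,\sigma]$. Hence, by (17),

$$\Delta(\mathbf w)=\sum_x\Big(\big|z_x(\mathbf w)(\mathbf S\mathbf w)_x+(\mathbf E\mathbf w)_x\big|-\big|z_x(\mathbf w)(\mathbf S\mathbf w)_x\big|\Big).$$

Within a cell, each $w_y$ and each $z_x$ varies by at most $h$. Therefore,

$$|\Delta(\mathbf w)-\Delta(\mathbf w')|\le2h\|\mathbf S\mathbf w\|+3h\|\mathbf S\|.$$

The error of (18) is thus at most

$$\delta\big(1+(\mathbf p+\hat{\mathbf p})^T\mathbf w'\big)+2h\|\mathbf S\mathbf w\|+3h\|\mathbf S\|+\|\mathbf E'\mathbf w\|+\|\mathbf E'\mathbf w'\|.$$

Now normalize an arbitrary mechanism as in c). Then $\sum_u\lambda_u=1$, $\sum_u\lambda_u\mathbf w_u=\mathbf 1$, and $\sum_u\lambda_u\mathbf w'_u\le2\cdot\mathbf 1$ entrywise. Summing the errors with the weights $\lambda_u$ gives at most $5\delta+5h\|\mathbf S\|+3\|\mathbf E'\|$, which is $O(\delta)$ by (17). ∎

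## References

[1] B. Rassouli and D. Gündüz, "Optimal utility-privacy trade-off with total variation distance as a privacy measure," *IEEE Trans. Inf. Forensics Security*, vol. 15, pp. 594–603, 2020; arXiv:1801.02505.

[2] F. P. Calmon and N. Fawaz, "Privacy against statistical inference," in *Proc. 50th Allerton Conference*, 2012.

[3] H. Wang, M. Diaz, F. P. Calmon, and L. Sankar, "The utility cost of robust privacy guarantees," in *Proc. IEEE ISIT*, 2018; arXiv:1801.05926.

[4] M. Diaz, H. Wang, F. P. Calmon, and L. Sankar, "On the robustness of information-theoretic privacy measures and mechanisms," *IEEE Trans. Inf. Theory*, vol. 66, 2020; arXiv:1811.06057.

[5] L. Grosse, S. Saeidian, T. J. Oechtering, and M. Skoglund, "Privacy mechanism design based on empirical distributions," arXiv:2509.22428, 2025.

[6] G. Valiant and P. Valiant, "The power of linear estimators," in *Proc. IEEE FOCS*, 2011.

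[7] J. Jiao, Y. Han, and T. Weissman, "Minimax estimation of the $L_1$ distance," *IEEE Trans. Inf. Theory*, vol. 64, 2018; arXiv:1705.00807.

[8] O. Lepski, A. Nemirovski, and V. Spokoiny, "On estimation of the $L_r$ norm of a regression function," *Probab. Theory Related Fields*, vol. 113, 1999.

[9] T. T. Cai and M. G. Low, "Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional," *Ann. Statist.*, vol. 39, 2011.

[10] J. Fan, "On the optimal rates of convergence for nonparametric deconvolution problems," *Ann. Statist.*, vol. 19, 1991.

[11] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.
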